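# WHEN COOLING REVERSES MEANING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An accurate language model can become inaccurate when it is cooled. A recent theorem shows this for one binary family at each fixed temperature. We determine exactly when such a reversal is possible, over all autoregressive models and all semantic maps. With length $T$, vocabulary size $k$, at most $N$ wrong strings, and temperature $1-\theta$, the condition is

$$\theta^2\Big[\ln^2(kT)+\ln N\,\ln\frac{kT}{\ln N}\Big]\longrightarrow\infty .$$

All four parameters may vary. Above this threshold, a memoryless model defeats token-level cooling, sequence-level cooling, greedy decoding, and exact sequence maximization together. Below it, token-level cooling keeps every vanishing error vanishing. For superpolynomial $N$, we give the optimal tradeoff between the errors before and after cooling, with its sharp constant. At fixed temperature and vocabulary, we also find the shape of the transition, which is Gaussian for large wrong classes and Poisson for small ones.

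## 1 INTRODUCTION

Lowering the temperature favors likely words. It need not favor the likely answer. A correct answer may be spread over many ordinary strings, while a wrong answer occupies a few unusually probable ones. Cooling then moves mass toward the wrong answer. This is one consequence of surface form competition (Holtzman et al., 2021).

*Meaning Before Words* (Anonymous, 2026, Theorem 1) shows that the transfer can be almost total. For each fixed inverse temperature $\beta>1$, it builds binary models whose error tends to zero under sampling and to one under cooling. The example has one wrong string, logits that grow with length, and reference error $\exp(-o(T^{1-1/\beta}))$. That paper makes no claim as $\beta\to1$. Its matching bound covers one locally preferred path, and it leaves general semantic events open.

We ask for the worst case: *how little cooling can reverse a meaning, and how accurate can the model be beforehand?* The model may depend on its whole prefix. The wrong meaning may be any set of at most $N$ strings.

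Our first result is a necessary and sufficient condition for reversal. With one wrong string, the critical amount of cooling is $1/\ln(kT)$. With an unrestricted wrong class, it falls to $1/(\sqrt T\ln k)$. One formula covers every class size between these ends.

Our other results compute the smallest reference error compatible with a given cooled error. At fixed temperature it can be exponentially small in $T$, and a single memoryless process with bounded logits attains the first two terms of the optimal exponent. The converses share one observation. To land in a small class, the cooled model must accumulate little entropy along the way, and this limits its likelihood ratio against the reference.

**Table 1: The size of the wrong class sets the severity.** Here $\theta=1-1/\beta$, and $d$ is the least reference error that permits a fixed cooled error. The last three rows fix $k$ and $\beta$.

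| Question | Required assumption | Conclusion |
|---|---|---|
| When is reversal possible? | $N\le(kT)^{O(1)}$ | Exactly when $\theta\ln(kT)\to\infty$. |
| When is reversal possible? | $N=k^T$ | Exactly when $\theta\sqrt T\ln k\to\infty$. |
| How small can $d$ be? | $N\le T^{O(1)}$ | $\ln(1/d)\asymp T^\theta$. |
| How small can $d$ be? | $\ln T\ll\ln N\ll T$ | $\ln(1/d)\sim((k-1)T)^\theta\big(\ln N/\ln\frac{T}{\ln N}\big)^{1/\beta}$. |
| How small can $d$ be? | $\ln N\asymp T$ | $\ln(1/d)\asymp T$, with an exact $\sqrt T$ correction. |

## 2 A MODEL OF COOLING AND WRONG ANSWERS

**Fix the law and the task.** A model is a full-support law $\mathbb P$ on $\{1,\dots,k\}^T$, with $k\ge2$ and $T\ge1$. The semantic map matters only through the set $E$ of strings it labels wrong. We require $|E|\le N$, where $1\le N\le k^T$. Logarithms are natural, and $\Phi$ is the standard normal distribution function. Throughout,

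$$\beta>1,\qquad \tau=1/\beta,\qquad \theta=1-\tau,\qquad K=k-1 .$$

Token-level and sequence-level cooling are defined by

$$\mathbb Q^{\rm loc}_\beta(a\mid u)=\frac{\mathbb P(a\mid u)^\beta}{\sum_{a'}\mathbb P(a'\mid u)^\beta},\qquad \mathbb Q^{\rm seq}_\beta(y)=\frac{\mathbb P(y)^\beta}{\sum_{y'}\mathbb P(y')^\beta}. \tag{1}$$

Limits run along arbitrary sequences of parameters $(T,k,N,\beta)$. A sequence of pairs $(\mathbb P,E)$ is a *reversal* if

$$\mathbb P(E)\to0,\qquad \mathbb Q^{\rm loc}_\beta(E)\to1,\qquad \mathbb Q^{\rm seq}_\beta(E)\to1, \tag{2}$$

and both greedy decoding and exact sequence MAP eventually output a string in $E$. Sharpening the two semantic masses still succeeds in a reversal, since its error is at most $\mathbb P(E)$ once $\mathbb P(E)\le1/2$. A reversal therefore has every property asserted in Anonymous (2026, Theorem 1).

**Single out a simple family.** For $0<x\le K/k$, put

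$$q_x=\Big(1-x,\frac xK,\dots,\frac xK\Big),\qquad \eta(x)=\frac{K^\theta x^\tau}{(1-x)^\tau+K^\theta x^\tau}. \tag{3}$$

A *ball model* with parameter $x<K/k$ draws its tokens independently from $q_{\eta(x)}$. Its wrong class is a Hamming ball around $1^T$. Both rules in (1) turn it into independent draws from $q_x$. Its greedy output and its unique mode are $1^T\in E$. For this family, one cooled law settles all four decoders.

**Measure what one token can contribute.** For a token law $q$ with entropy $H(q)$, define

$$\Delta(q)=\ln\sum_a q_a^\tau-\theta H(q). \tag{4}$$

If cooling turns $p$ into $q$, then $\Delta(q)=D_{\rm KL}(q\|p)$. Write $H_x=H(q_x)$ and $\Delta_x=\Delta(q_x)$.

**Proposition 1** (The extremal token law)**.** *The function $x\mapsto\Delta_x$ has a unique maximizer $x_*$, and $x_*<1/2$. For $h>0$, let $x(h)$ be the largest $x\le x_*$ with $H_x\le h$, and set $D(h)=\Delta_{x(h)}$. Then $D$ is nondecreasing, concave, and continuously differentiable, with $D(0+)=0$. Every law $q$ on $k$ tokens satisfies*

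$$\Delta(q)\le D(h)+D'(h)\big(H(q)-h\big), \tag{5}$$

*with equality exactly at the permutations of $q_{x(h)}$.*

Extremality of the laws $q_x$ at a fixed entropy is known (Harremoës, 2009; Sakai & Iwata, 2016). We need the tangent form (5) because it can be summed along any prefix. Appendix B gives a direct proof.

## 3 WHEN COOLING CAN DEFEAT AN ACCURATE MODEL

For a target cooled error $\alpha\in(0,1)$, define

$$d(\alpha)=\inf\big\{\mathbb P(E):\ |E|\le N,\ \mathbb Q^{\rm loc}_\beta(E)\ge\alpha\big\}. \tag{6}$$

The infimum runs over all models and all sets. Let $d^\circ(\alpha)\ge d(\alpha)$ be the same infimum over ball models. A lower bound on $d$ is a guarantee for every model. An upper bound on $d^\circ$ is a simultaneous failure of all four decoders.

**Theorem 1** (The exact threshold for semantic reversal)**.** *Set*

$$\Psi=\ln^2(kT)+\ln N\,\ln\frac{kT}{\ln N}, \tag{7}$$

*with the second term equal to zero when $N=1$.*

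*(a) If $\theta^2\Psi\to\infty$, some sequence of ball models with $|E|\le N$ is a reversal.*

*(b) For each $A<\infty$ and $\alpha\in(0,1)$, there is $c(A,\alpha)>0$ such that $\theta^2\Psi\le A$ implies $d(\alpha)\ge c(A,\alpha)$.*

*Hence a reversal with at most $N$ wrong strings exists if and only if $\theta^2\Psi\to\infty$.*

**What the threshold adds.** The earlier theorem is part (a) with $k=2$, $N=1$, and fixed $\beta$, realized there by a different family. Even with one wrong string, $\beta$ may approach one, provided that $(\beta-1)\ln T\to\infty$. With an unrestricted class, $(\beta-1)\sqrt T\to\infty$ is enough. Neither condition can be weakened.

Part (b) excludes partial reversals as well. When $\theta^2\Psi$ stays bounded, $\mathbb P(E)\to0$ forces $\mathbb Q^{\rm loc}_\beta(E)\to0$. This guarantee assumes nothing about logits, memory, or the shape of $E$.

**Why class size enters.** A typical cooled path into $E$ accumulates entropy at most about $\ln N$. Each unit of entropy can support a surprisal variance of order $\ln(kT/\ln N)$. Cooling reweights surprisal with strength $\theta$, so it matters once $\theta^2$ times the total variance is large. The term $\ln^2(kT)$ accounts for a single rare token. Appendix C gives the proof.

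## 4 HOW ACCURATE A REVERSED MODEL CAN BE

### 4.1 A SHARP LAW AT EVERY TEMPERATURE

The threshold does not say how small the reference error can be. For $N\ge2$, the relevant number is

$$J=T\,D\Big(\frac{\ln N}{T}\Big)=T\max_{x:\ TH_x\le\ln N}\Big[\ln\big((1-x)^\tau+K^\theta x^\tau\big)-\theta H_x\Big]. \tag{8}$$

**Theorem 2** (Sharp amplification of an arbitrary semantic event)**.** *Fix $\alpha\in(0,1)$. Along any sequence of parameters with $\ln N/\ln(kT)\to\infty$,*

$$\Phi^{-1}(\alpha)-\Phi^{-1}\big(d(\alpha)\big)=\sqrt{2J}+o\big(1+\sqrt J\big). \tag{9}$$

*The same formula holds for $d^\circ(\alpha)$. In particular, $\ln(1/d(\alpha))\sim J$ if $J\to\infty$, while $d(\alpha)\to\Phi(\Phi^{-1}(\alpha)-\sqrt{2J_0})$ if $J\to J_0<\infty$.*

An optimization over all conditional probabilities and all events thus reduces to the scalar problem (8). The vocabulary may grow at any rate, and the temperature may approach zero or one. For $N=k^T$, the hypothesis only asks that $T\to\infty$. Appendix D proves the theorem.

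The formula also describes the critical window. Fix $k$, take $N=k^T$, and let $\theta\sqrt T\to c<\infty$. Then

$$d(\alpha)\longrightarrow\Phi\big(\Phi^{-1}(\alpha)-c\sqrt{V_{\max}}\big),\qquad V_{\max}=\max_q\operatorname{Var}_{a\sim q}(\ln q_a).$$

Indeed, $\Delta(q)/\theta^2$ tends uniformly to half this variance. The constant $V_{\max}$ is the maximal heat capacity studied by Reeb & Wolf (2015).

### 4.2 THE TRANSITION AT A FIXED TEMPERATURE

When $J\to\infty$, the leading term of (9) does not depend on $\alpha$. We now resolve that dependence at fixed temperature, and also treat polynomial class sizes.

**Theorem 3** (Gaussian and Poisson envelopes)**.** *Fix $k$, $\beta$, and $\alpha\in(0,1)$, and let $T\to\infty$. Both statements below hold for $d$ and for $d^\circ$.*

*(a) Suppose $\ln N/\ln T\to\infty$. Put $x=x(\ln N/T)$ and $\eta=\eta(x)$. Then*

$$\ln\frac1{d(\alpha)}=J-\Phi^{-1}(\alpha)\,S+o(S),\qquad S=\tau(\eta-x)\sqrt{\frac{T}{x(1-x)}}=o(J). \tag{10}$$

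*(b) Fix an integer $r\ge0$ and suppose $\sum_{i\le r}\binom TiK^i\le N=o(T^{r+1})$. Let $\Lambda$ solve $\Pr(\mathrm{Poisson}(\Lambda)\le r)=\alpha$. Then*

$$\ln\frac1{d(\alpha)}\sim\Lambda^\tau(KT)^\theta. \tag{11}$$

For $k=2$ and $r=0$, equation (11) agrees with the critical scale of the path envelope in Anonymous (2026, Theorem 2). It extends that scale to every class of $o(T)$ strings, with no local preference assumption. A stronger separation therefore needs more wrong strings, and (10) gives the exact gain. Appendix E proves both parts.

**Growing logits are unnecessary.** When $N=k^T$, the optimal parameter is $x_*$ at every length. One infinite memoryless process then attains both terms of (10). For $k=2$ and $\beta=2$, its minority token has probability about $0.1816$, with $J\approx0.0817\,T$ and $S\approx0.318\sqrt T$.

The gain is visible at moderate length. At $T=1000$ and $\beta=2$, the earlier example has reference error about $4\times10^{-5}$ and local cooled error about $0.90$. Take instead the binary ball of radius $100$ with $\eta=1/5$, so that $x=1/17$. The binomial Chernoff bound gives reference error below $2\times10^{-16}$ and both cooled errors above $0.99999$.

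**The meaning can be one answer token.** Append a token to a ball model. Let it favor $1$ when the prefix lies in $E$ and favor $2$ otherwise, spreading a small mass $\varepsilon$ evenly over the other tokens. These conditionals are permutations of each other, so the two cooled laws still coincide. The all-one string remains the greedy output and the mode. As $\varepsilon\to0$, the event "the last token is $1$" has the same reference and cooled masses as $E$. The unrestricted rates thus apply to a semantic map that reads only the final answer.

## 5 RELATION TO PRIOR WORK AND SCOPE

**Harm from sharpening is already known.** Stewart (2016) described semantic distortion by temperature. Anonymous (2026) posed the reversal problem studied here and solved the single-path case. For sequence-level sharpening, Yang et al. (2026) report failures of answer aggregation and relate the size of the distortion to log-likelihood variance. Xiao et al. (2026) express the derivative of accuracy in $\beta$ as a covariance. Arzhantsev et al. (2026) sharpen answer marginals instead. None of these works gives a worst-case threshold or envelope over semantic events.

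**One corner of Theorem 2 is classical.** Choosing conditionals along a prefix amounts to choosing the inputs to one of two channels adaptively. For two fixed channels satisfying a regularity condition, Hayashi (2009, Theorem 1 and Corollary 1) shows that the adaptive Stein exponent is the largest single-input divergence. This gives the leading term $T\max_q\Delta(q)$ when $k$ and $\beta$ are fixed and $N=k^T$. We do not claim that case as new. Gaussian corrections for a fixed pair of product laws go back to Strassen (1962). Our additions are the class-size constraint, the uniformity in all parameters, and the Gaussian and Poisson converses against arbitrary adaptive models.

**Several tools are borrowed.** The inequalities (13) are standard in the information-spectrum method (Han, 2003). Stopping a martingale and completing its variance is a familiar step in martingale limit theory (Hall & Heyde, 1980; Bolthausen, 1982). The final inequality in Appendix D.1 is the Neyman–Pearson argument.

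**The guarantees concern token-level cooling.** The two rules in (1) can differ greatly (Kempton & Burrell, 2025; Zhou et al., 2026). Our constructions defeat both, but sequence-level cooling alone can fail below our threshold. For example, give one binary string mass $1/T$, spread the rest uniformly, and take $\beta=1+T^{-3/4}$.

**Some constants remain open.** For polynomial $N$, Theorem 1 gives the threshold in full, but we obtain sharp constants only in the ranges of Theorem 3(b). All results are worst-case statements for a supplied semantic map. They do not estimate how often trained models approach these bounds.

## 6 CONCLUSION

Cooling can reverse a meaning exactly when $\theta^2\Psi$ diverges. The number of wrong expressions controls both this threshold and the severity of the failure. In every regime where we compute the optimum, independent tokens and a Hamming ball attain it. A small sampling error certifies a cooled decoder only in relation to the length, the vocabulary, and the size of the wrong class.

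## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## APPENDIX CONTENTS

- A. Surprisal, entropy, and class size
- B. The extremal token law and its balls
- C. Proof of the reversal threshold
- D. Proof of the sharp amplification law
- E. Proofs of the fixed-temperature envelopes

## A SURPRISAL, ENTROPY, AND CLASS SIZE

Write $\mathbb Q=\mathbb Q^{\rm loc}_\beta$. Expectations are under $\mathbb Q$ and any stated auxiliary randomness. The letter $C$ denotes an absolute constant, and $C_\alpha$ depends only on $\alpha$. Both may change between lines.

### A.1 ONE MARTINGALE CONTROLS SIZE AND LIKELIHOOD

For a token law $q$, let $\ell_a=-\ln q_a$ be the surprisal. Its mean is $H(q)$; call its variance $V(q)$. Put $Z(q)=\sum_aq_a^\tau\in[1,k^\theta]$. The functions $H,V,Z,\Delta$ extend continuously to the closed simplex. Cooling is inverted by $p_a=q_a^\tau/Z(q)$.

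Draw $Y\sim\mathbb Q$ and let $q_t=\mathbb Q(\cdot\mid Y_{<t})$. Define

$$\mathsf H=\sum_tH(q_t),\quad \mathsf V=\sum_tV(q_t),\quad \mathsf D=\sum_t\Delta(q_t),\quad I=-\ln\mathbb Q(Y),\quad M=I-\mathsf H .$$

Then $M$ is the sum of the martingale differences $\xi_t=-\ln q_t(Y_t)-H(q_t)$, whose conditional variances are $V(q_t)$. The inversion formula gives

$$L:=\ln\frac{\mathbb Q(Y)}{\mathbb P(Y)}=\sum_t\ln Z(q_t)-\theta I=\mathsf D-\theta M. \tag{12}$$

If $|E|\le e^m$, summing over strings gives, for every real $u$,

$$\mathbb Q(E,\ I>m+u)\le e^{-u},\qquad \mathbb Q(E,\ L\le u)\le e^u\,\mathbb P(E). \tag{13}$$

In the other direction, a set on which $I\le m$ has at most $e^m$ elements. A set on which $L\ge u$ has reference mass at most $e^{-u}$.

### A.2 ENTROPY BOUNDS THE HIGHER MOMENTS

Call $(m,b)$ a *budget* if $m>0$ and $b\ge\max\{1,\tfrac12\ln k,\ln(kT/m)\}$. Put $j=m/b$. For $N\ge2$, the *standard budget* is

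$$m=\ln N,\qquad b=\ln(kT/m). \tag{14}$$

It is a budget because $m\le T\ln k$ and $\ln k\le\min\{k/e,\sqrt k\}$. It also satisfies $b\le2\ln(kT)$, so $\ln N/\ln(kT)\to\infty$ implies $j\to\infty$.

**Lemma 1.** *Fix a budget, $n\in\{2,3\}$, and $0\le u\le1/4$. Over any set of steps whose entropies total at most $2m$,*

$$\sum_t\sum_a q_t(a)^{1-u}\big(-\ln q_t(a)\big)^n\le Ce^{2ub}\,mb^{n-1}. \tag{15}$$

*If $\theta\le1/4$ and $\mathsf H\le2m$, then*

$$\mathsf D\le Ce^{2\theta b}\theta^2mb,\qquad \big|\mathsf D-\tfrac12\theta^2\mathsf V\big|\le Ce^{2\theta b}\theta^3mb^2. \tag{16}$$

*Proof.* At one step, tokens with $\ell_a\le2b$ contribute at most $e^{2ub}(2b)^{n-1}H(q)$. Each other token contributes at most $e^{-\ell_a/2}\sup_{\ell\ge0}\ell^ne^{-\ell/4}\le Ce^{-b}$. Their total is at most $Cke^{-b}\le Cm/T$. Summing over steps proves (15).

The function $f(u)=\ln\sum_aq_ae^{u(\ell_a-H(q))}$ has $f(0)=f'(0)=0$, $f''(0)=V(q)$, and $f(\theta)=\Delta(q)$. Its second and third derivatives are central moments of $\ell$ under the law proportional to $q^{1-u}$. That law has normalizer at least one, so $|f^{(n)}(u)|\le8\sum_aq_a^{1-\theta}\ell_a^n$ on $[0,\theta]$. Taylor's theorem and (15) give (16). □

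### A.3 A SMALL CLASS FORCES SMALL ENTROPY

**Lemma 2.** *Fix a budget, a set $E$ with $|E|\le e^m$, $u>0$, and $0<\delta\le1$. Then*

$$\mathbb Q(\mathsf H\le2m,\ |M|>u)\le\frac{Cmb}{u^2},\qquad \mathbb Q\big(E,\ \mathsf H>(1+\delta)m\big)\le\frac{C}{\delta^2j}. \tag{17}$$

*Proof.* Let $\sigma$ be the largest $t\in\{0,\dots,T\}$ with $H(q_1)+\dots+H(q_t)\le(1+\delta)m$. The event $\{t\le\sigma\}$ is determined by $Y_{<t}$. Thus $M'=\sum_{t\le\sigma}\xi_t$ is a sum of martingale differences, and (15) gives $\mathbb E M'^2\le Cmb$. For $\delta=1$ we have $M'=M$ on $\{\mathsf H\le2m\}$, so Chebyshev's inequality proves the first bound.

The second bound is trivial if $\delta j<6$. Otherwise each step has entropy at most $\ln k\le2b\le\delta m/3$. If $\sigma<T$ and $I\le m+\delta m/3$, nonnegativity of surprisal gives

$$M'\le I-\big((1+\delta)m-\ln k\big)\le-\delta m/3 .$$

By Chebyshev's inequality and (13), the probability in question is at most $C/(\delta^2j)+e^{-\delta m/3}$. The last term is at most $3/(\delta m)\le3/(\delta^2j)$. □

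### A.4 COMPLETING THE VARIANCE

**Lemma 3.** *Consider a sequence of models and budgets with $j\to\infty$. Let $v$ be deterministic, with $mb=O(v)$. There are random variables $W$ and a standard normal $G$, with $G$ independent of $Y$, such that $W/\sqrt v$ converges in law to a standard normal and*

$$W=M+\sqrt{v-\mathsf V}\,G\quad\text{on }\{\mathsf H\le2m,\ \mathsf V\le v\}.$$

*Proof.* Let $\sigma$ be the last time at which the running entropy is at most $2m$ and the running variance is at most $v$. Again $\{t\le\sigma\}$ is determined by $Y_{<t}$. Set

$$W=\sum_{t\le\sigma}\xi_t+\Big(v-\sum_{t\le\sigma}V(q_t)\Big)^{1/2}G .$$

Write $G$ as a normalized sum of $\lceil j\rceil$ independent standard normals, revealed after $Y$. Then $W$ is a sum of martingale differences whose conditional variances total exactly $v$. By (15), their third absolute moments total at most $Cmb^2+Cv^{3/2}/\sqrt j$. This is $o(v^{3/2})$, because $mb^2=(mb)^{3/2}/\sqrt j$.

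We now use the Lyapunov form of the martingale central limit theorem. If the conditional variances in each row of a martingale-difference array sum to one, and the sum of its third absolute moments tends to zero, then the row sums converge in law to a standard normal (Hall & Heyde, 1980, Corollary 3.1, with constant limiting variance). Apply this to $W/\sqrt v$. □

## B THE EXTREMAL TOKEN LAW AND ITS BALLS

### B.1 PROOF OF PROPOSITION 1

*Proof.* We first optimize within the family $q_x$. Put $s=\ln(K(1-x)/x)$, which is positive for $x<K/k$. Direct calculation gives

$$\frac{dH_x}{dx}=s,\qquad \frac{d\Delta_x}{dx}=s\big(\rho(x)-\theta\big),\qquad \rho(x)=\frac{\tau(\eta(x)-x)}{s\,x(1-x)},\qquad V(q_x)=x(1-x)s^2. \tag{18}$$

Let $X(s)=K/(K+e^s)$ and $w=X(1-X)=-X'$. Then $x=X(s)$ and $\eta(x)=X(\tau s)$, so

$$\rho=\tau\int_\tau^1\frac{w(us)}{w(s)}\,du .$$

The function $w$ increases on $[0,\ln K]$. Hence $\rho\le\tau\theta<\theta$ there, with the value at $s=0$ defined by continuity. For $s>\ln K$ and $u<1$,

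$$s\,\frac{d}{ds}\ln\frac{w(us)}{w(s)}=g(s)-g(us),\qquad g(s)=s\big(1-2X(s)\big).$$

This is positive, since $g$ is nonpositive on $[0,\ln K]$ and is positive and strictly increasing afterward. Also $w(us)/w(s)\to\infty$ as $s\to\infty$. So, as $x$ goes from $0$ to $1/2$, $\rho(x)$ decreases strictly from infinity to a value below $\theta$.

It follows that $\rho=\theta$ at exactly one point $x_*<1/2$, the unique maximizer of $\Delta_x$. Moreover,

$$D'(h)=\rho(x(h))-\theta \tag{19}$$

is continuous, nonnegative, and nonincreasing. Clearly $D(0+)=0$. Fix $h$, and set $\lambda=D'(h)$ and $\mu=\theta+\lambda$. By (18), $x(h)$ is the unique maximizer of $\Delta_x-\lambda H_x$. The maximum is $D(h)-\lambda h$, because either $H_{x(h)}=h$ or $\lambda=0$.

It remains to show that every maximizer of $F=\Delta-\lambda H=\ln Z-\mu H$ on the simplex is a permutation of some $q_x$. Moving mass $\varepsilon$ to an empty coordinate raises $\ln Z$ by order $\varepsilon^\tau$ and changes $H$ by $O(\varepsilon\ln(1/\varepsilon))$. Every maximizer is therefore interior.

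At a maximizer, hold $Z$ at its value and put $\varphi(t)=\tau t^{-\theta}/Z+\mu\ln t$. Stationarity says that $\varphi(q_a)$ is the same for all $a$. The function $t\varphi'(t)=\mu-\tau\theta t^{-\theta}/Z$ is strictly increasing. Thus the coordinates take at most two values, and if they take two, the larger value $t$ has $\varphi'(t)>0$. If two coordinates had this value, replacing them by $t\pm\varepsilon$ would raise $F$ by $\varphi'(t)\varepsilon^2+o(\varepsilon^2)$. The maximizer is therefore uniform or has exactly one large coordinate. In both cases it is a permutation of some $q_x$. □

### B.2 AN EXPLICIT FEASIBLE LAW

**Lemma 4.** *Use the standard budget, and put $h=m/T$ and $x_0=h/(8b)$. Then $x_0\le1/4$, $H_{x_0}\le0.51h$, and*

$$J\ge T\Delta_{x_0}\ge\frac3{32}\cdot\frac{\theta^2mb}{2+\theta b},\qquad \theta\sqrt{mb}\le C\Big(\sqrt J+\frac J{\sqrt j}\Big). \tag{20}$$

*Proof.* Since $h\le\ln k\le2b$, we have $x_0\le1/4$. Using $b=\ln(k/h)\ge1$,

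$$H_{x_0}\le x_0\ln\frac{ek}{x_0}=\frac h{8b}\big(1+b+\ln(8b)\big)\le\frac h8(2+\ln8)\le0.51h .$$

Hence $J\ge T\Delta_{x_0}$. At $x_0$ we have $s\ge\ln(3bk/h)\ge b$.

With $u=\theta s$, we can write $\Delta_x=\ln(1-x+xe^u)-xu$. For fixed $x$, this expression and its $u$-derivative vanish at zero, and its second derivative is at least $x(1-x)e^{-u}$. Therefore

$$\Delta_x\ge x(1-x)(e^{-u}-1+u)\ge x(1-x)\frac{u^2}{2+u}.$$

The last fraction increases in $u$, and $Tx_0(1-x_0)\ge3j/32$. This proves the first part of (20). For the second, $\theta b\le1$ gives $J\ge\theta^2mb/32$, while $\theta b>1$ gives $J\ge\theta m/32=\theta\sqrt{mb}\sqrt j/32$. □

### B.3 SIZE AND MASS OF A BALL

**Lemma 5.** *Use standard budgets with $j\to\infty$, and put $\delta=j^{-1/4}$. Suppose $x<1/2$ and $TH_x\le(1-\delta)m$. In the ball model with parameter $x$, let $E$ be the smallest ball with $\mathbb Q(E)\ge\alpha$. Then, eventually,*

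$$|E|\le N,\qquad \mathbb P(E)\le\exp\big(-T\Delta_x+C_\alpha\theta\sqrt{mb}\big). \tag{21}$$

*Proof.* If $B$ counts the tokens different from $1$, then $M=s(B-Tx)$ with $s>0$. The balls are thus the nonempty sublevel sets of $M$. By the first bound in (17), $M\le C_\alpha\sqrt{mb}$ on $E$. Since $\sqrt{mb}=m/\sqrt j=o(\delta m)$, eventually $I=TH_x+M\le m$ on $E$. This bounds the size. Equation (12) bounds the mass. □

## C PROOF OF THE REVERSAL THRESHOLD

### C.1 PROOF OF THEOREM 1(a)

*Proof.* Consider the infimum of $\max\{\mathbb P(E),1-\mathbb Q(E)\}$ over ball models with $|E|\le N$. We must show that it tends to zero. By passing to subsequences, we may assume that $\theta\ln(kT)$ either diverges or stays bounded.

Suppose it diverges. Then $\varepsilon=(KT)^{-\theta/2}\to0$. Take $x=\varepsilon/T$ and $E=\{1^T\}$. We have $\mathbb Q(E)\ge1-\varepsilon$, while

$$\mathbb P(E)=\Big[1+K^\theta\Big(\frac x{1-x}\Big)^\tau\Big]^{-T}\le\frac1{1+\varepsilon^\tau(KT)^\theta}\le\varepsilon .$$

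Suppose it stays bounded. Then eventually $N\ge2$, and the standard budget satisfies $\theta^2mb\to\infty$. Since $b\le2\ln(kT)$, the product $\theta b$ is bounded. Hence $j=\theta^2mb/(\theta b)^2\to\infty$. Apply Lemma 5 with $x=x_0$. By (20), $T\Delta_{x_0}$ is at least a constant multiple of $\theta^2mb$. Thus (21) gives $\mathbb P(E)\to0$ for every fixed $\alpha$. Let $\alpha$ increase to one. □

### C.2 PROOF OF THEOREM 1(b)

*Proof.* Assume $\theta^2\Psi\le A$, $|E|\le N$, and $\mathbb Q(E)\ge\alpha$. If $\theta>1/4$, then $kT\le e^{4\sqrt A}$. Equation (12) gives $L\le T\ln k\le kT$, and (13) finishes this case.

Now let $\theta\le1/4$. Choose $j_0\ge1$, depending only on $\alpha$, so that the second bound in (17) is at most $\alpha/4$ when $\delta=1$ and $j\ge j_0$. If $\ln N\ge2j_0\ln(kT)$, use the standard budget. Otherwise use $b=2\ln(kT)$ and $m=j_0b$. In both cases,

$$|E|\le e^m,\qquad j\ge j_0,\qquad \theta b\le2\sqrt A,\qquad \theta^2mb\le4j_0A .$$

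By Lemma 2, a subset of $E$ with cooled mass at least $\alpha/2$ satisfies $\mathsf H\le2m$ and $|M|\le C_\alpha\sqrt{mb}$. On that subset, (12) and (16) bound $L$ by a number $u$ depending only on $A$ and $\alpha$. Then (13) gives $\mathbb P(E)\ge\alpha e^{-u}/2$. □

If $\theta^2\Psi$ does not diverge, part (b) applies along a subsequence and excludes (2). This proves the stated equivalence.

## D PROOF OF THE SHARP AMPLIFICATION LAW

We prove Theorem 2. Use the standard budget, so that $j\to\infty$. Put $h=m/T$, $\delta=j^{-1/4}$, $\lambda=D'(h)$, and $z=\Phi^{-1}(\alpha)$.

By passing to subsequences, assume $J\to J_0\in[0,\infty]$. Recall that $-\Phi^{-1}(d)\sim\sqrt{2\ln(1/d)}$ as $d\to0$. It therefore suffices to prove the two limits stated after (9), for both $d$ and $d^\circ$. Lemma 4 gives the following facts.

- If $J_0=\infty$, then $\theta\sqrt{mb}=o(J)$.
- If $J_0<\infty$, then $\theta^2mb=O(1)$, and so $\theta\le\theta b\to0$. By (16), $\mathsf D-\theta^2\mathsf V/2\to0$ uniformly on $\{\mathsf H\le2m\}$.

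### D.1 CONVERSE FOR ARBITRARY MODELS

Summing (5) along a path gives

$$\mathsf D\le J+\lambda(\mathsf H-m). \tag{22}$$

Concavity and $D(0+)=0$ give $\lambda m\le J$. Take any pairs $(\mathbb P,E)$ admissible in (6), and set $E'=E\cap\{\mathsf H\le(1+\delta)m\}$. Lemma 2 yields $\mathbb Q(E')\ge\alpha-o(1)$. On $E'$, equation (22) yields $\mathsf D\le(1+\delta)J$.

Suppose $J_0=\infty$. By (17), we can remove cooled mass $o(1)$ from $E'$ so that $\theta|M|=o(J)$ on the rest. There $L\le(1+o(1))J$. By (13), $\mathbb P(E)\ge e^{-(1+o(1))J}$.

Suppose $J_0<\infty$. Fix $\gamma>\sqrt{2J_0}$ and put $v=\gamma^2/\theta^2$. Then $mb=O(v)$, and eventually $\mathsf V\le v$ on $E'$. Take $W$ from Lemma 3 and set $R=\exp(\theta W-\gamma^2/2)$. On $E'$, integrating out $G$ gives

$$\mathbb E[R\mid Y]=\exp\big(\theta M-\theta^2\mathsf V/2\big)=(1+o(1))\,e^{-L}$$

uniformly. Hence $\mathbb P(E)\ge(1-o(1))\,\mathbb E[\mathbf 1_{E'}R]$.

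Put $\kappa=e^{\gamma z-\gamma^2/2}$. Pointwise, $\mathbf 1_{E'}R\ge\kappa\mathbf 1_{E'}-(\kappa-R)_+$. The last term is a bounded continuous function of $\theta W$, which converges in law to $\gamma G$. Therefore

$$\liminf\mathbb P(E)\ge\kappa\Phi(z)-\mathbb E\big(\kappa-e^{\gamma G-\gamma^2/2}\big)_+=\mathbb E\big[e^{\gamma G-\gamma^2/2}\mathbf 1\{G\le z\}\big]=\Phi(z-\gamma).$$

Let $\gamma$ decrease to $\sqrt{2J_0}$.

### D.2 ATTAINABILITY AND COMPLETION OF THEOREM 2

Take $x=x((1-\delta)h)$ if $J_0>0$, and $x=x_0$ if $J_0=0$. Let $E$ be the ball of Lemma 5, which is eventually admissible. When $J_0>0$, concavity gives $(1-\delta)J\le T\Delta_x\le J$.

If $J_0=\infty$, then (21) gives $\mathbb P(E)\le e^{-(1-o(1))J}$.

If $0<J_0<\infty$, put $\gamma=\sqrt{2J_0}$. The totals $\mathsf D$ and $\mathsf V$ are deterministic, with $\mathsf D\to\gamma^2/2$ and $\theta^2\mathsf V\to\gamma^2$. Lemma 3 with $v=\mathsf V$ shows that $\theta M$ converges in law to $\gamma G$. For any $z'>z$, minimality of $E$ eventually gives $E\subseteq\{\theta M\le\gamma z'\}$. Thus

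$$\mathbb P(E)\le\mathbb E\big[e^{\theta M-\mathsf D}\mathbf 1\{\theta M\le\gamma z'\}\big]\longrightarrow\Phi(z'-\gamma),$$

because the integrand is bounded and has one discontinuity. Let $z'$ decrease to $z$.

If $J_0=0$, the binomial count $B$ has variance at least $3j/32\to\infty$. Its largest atom vanishes, so $\mathbb Q(E)\to\alpha$. Also $D_{\rm KL}(\mathbb Q\|\mathbb P)=T\Delta_{x_0}\le J\to0$. Pinsker's inequality gives $\mathbb P(E)\to\alpha$.

In every case the upper bound on $d^\circ$ matches the lower bound on $d$. □

## E PROOFS OF THE FIXED-TEMPERATURE ENVELOPES

Here $k$ and $\beta$ are fixed, and implied constants may depend on them. At each step, designate one most likely token as the *top* token. Let $y_t$ be the total mass of the others under $q_t$. We use

$$H(q_t)\ge y_t,\qquad H(q_t)\ge y_t\ln\frac1{y_t},\qquad \ln Z(q_t)\le\sum_{a\ne\rm top}q_t(a)^\tau\le K^\theta y_t^\tau. \tag{23}$$

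The first holds because entropy is at least $-\ln(1-y_t)$. The second holds because each other token has mass at most $y_t$. The third follows from $\ln(1+u)\le u$ and Hölder's inequality.

### E.1 NEARLY OPTIMAL PATHS HAVE THE SAME VARIANCE

Assume the hypothesis of Theorem 3(a), and keep $m,b,j,h,\delta,\lambda,z$ from Appendix D. Set

$$x=x(h),\qquad s=\ln\frac{K(1-x)}x,\qquad \mu=\theta+\lambda,\qquad v=TV(q_x).$$

By (18) and (19), $S=\mu\sqrt v$. Pass to a subsequence with $h\to h_0\in[0,\ln k]$. If $h_0=0$, then $x\to0$, and the explicit formulas give

$$h\sim xs,\qquad s\sim\ln(1/x)\sim b,\qquad v\sim Txs^2\sim ms,\qquad J\sim TK^\theta x^\tau\sim\frac ms e^{\theta s},\qquad \mu\sim\frac{\tau K^\theta}{s\,x^\theta}. \tag{24}$$

These formulas when $h_0=0$, and continuity when $h_0>0$, show that

$$v\asymp mb\to\infty,\qquad m=O(J),\qquad S=o(J).$$

They also show that $h'\sim h$ implies $V(q_{x(h')})\sim V(q_x)$ and $\theta+D'(h')\sim\mu$.

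**Lemma 6.** *Every sequence of arrays $(q_1,\dots,q_T)$ with $\mathsf H\le(1+o(1))m$ and $\mathsf D\ge(1-o(1))J$ satisfies $\mathsf V\sim v$.*

*Proof.* Suppose $h_0>0$. The gap in (5) at $h_0$ is continuous and nonnegative on the simplex. By hypothesis, its average over the array tends to zero. It vanishes only at permutations of $q_{x(h_0)}$. By compactness, all but $o(T)$ of the laws lie in any given neighborhood of these permutations. Continuity of $V$ gives $\mathsf V/T\to V(q_{x(h_0)})>0$.

Suppose $h_0=0$, and fix $\varepsilon\in(0,1)$. Below, sums run over pairs $(t,a)$, with $q=q_t(a)$ and $\ell=-\ln q$. Since $\sum_tH(q_t)^2\le\mathsf H\ln k=o(ms)$, it suffices to prove $\sum q\ell^2\sim ms$.

For the upper bound, split at $\ell=(1+\varepsilon)s$. The function $\ell^2e^{-\ell}$ decreases for $\ell\ge2$, so

$$\sum q\ell^2\le(1+\varepsilon)s\,\mathsf H+4kTs^2e^{-(1+\varepsilon)s}\le(1+\varepsilon+o(1))\,ms .$$

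For the lower bound, (23) shows that the non-top pairs satisfy $\sum q^\tau\ge\mathsf D$ and $\sum q\le\mathsf H$. Since $q^\tau=qe^{\theta\ell}$, those with $\ell<(1-\varepsilon)s$ contribute at most $\mathsf He^{\theta(1-\varepsilon)s}=o(J)$ to the first sum. Let $\mathcal R$ be the remaining non-top pairs. There are at most $KT$ of them, so Hölder's inequality gives

$$(1-o(1))\,TK^\theta x^\tau\le\sum_{\mathcal R}q^\tau\le(KT)^\theta\Big(\sum_{\mathcal R}q\Big)^\tau .$$

Thus $\sum_{\mathcal R}q\ge(1-o(1))Tx$, and $\sum q\ell^2\ge((1-\varepsilon)^2-o(1))\,ms$. Let $\varepsilon\to0$. □

### E.2 PROOF OF THEOREM 3(a)

*Proof.* For the converse, fix $z'<z$. Suppose admissible pairs satisfy $\mathbb P(E)\le\exp(-J+z'S)$ along a subsequence. Put $u=v^{1/4}\to\infty$. By (13) and (17), there is $E'\subseteq E$ with $\mathbb Q(E')\ge\alpha-o(1)$ on which

$$I\le m+u,\qquad L\ge J-z'S-u,\qquad \mathsf H\le(1+\delta)m,\qquad |M|\le\delta m .$$

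On $E'$ we have $\mathsf D=L+\theta M\ge(1-o(1))J$. Apply Lemma 6 to a path in $E'$ maximizing $|\mathsf V/v-1|$. This gives a deterministic $\varepsilon_T\to0$ with $|\mathsf V-v|\le\varepsilon_Tv$ throughout $E'$.

Next substitute $\mathsf H=I-M$ in (22). On $E'$,

$$J-z'S-u\le L=\mathsf D-\theta M\le J+\lambda u-\mu M .$$

Since $(1+\lambda)/\mu\le1/\theta$, this implies $M\le z'\sqrt v+u/\theta=(z'+o(1))\sqrt v$.

Apply Lemma 3 with variance $(1+\varepsilon_T)v$. On $E'$ we have $|W-M|\le\sqrt{2\varepsilon_Tv}\,|G|$. Hence $\limsup\mathbb Q(E')\le\Phi(z')<\alpha$, a contradiction. So $\ln(1/d(\alpha))\le J-z'S$ eventually.

For attainability, fix $z'>z$ and put $h'=h-z'\sqrt v/T$. Since $\sqrt v/m\asymp j^{-1/2}$, we have $h'\sim h$. Use the ball model with parameter $x(h')$ and $E=\{M\le z'\sqrt v\}$. Its total variance is deterministic and asymptotic to $v$. Lemma 3 gives $\mathbb Q(E)\to\Phi(z')>\alpha$.

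On $E$ we have $I\le Th'+z'\sqrt v=m$, so $|E|\le N$. By the mean value theorem, on $E$ we also have

$$L\ge TD(h')-\theta z'\sqrt v=J-(z'+o(1))S .$$

Thus $\ln(1/d^\circ(\alpha))\ge J-(z'+o(1))S$. Letting $z'\to z$ in both directions proves (10). □

### E.3 PROOF OF THEOREM 3(b)

*Proof.* For attainability, fix $\Lambda'\in(0,\Lambda)$. Take $x=\Lambda'/T$ and the ball of radius $r$, whose size is at most $N$. Its cooled mass tends to $\Pr(\mathrm{Poisson}(\Lambda')\le r)>\alpha$. Since $T\eta\sim\Lambda'^\tau(KT)^\theta$,

$$\mathbb P(E)\le(r+1)T^r(1-\eta)^{T-r}=\exp\big(-(1+o(1))\Lambda'^\tau(KT)^\theta\big).$$

Let $\Lambda'$ increase to $\Lambda$.

For the converse, suppose admissible pairs satisfy $\mathbb P(E)\le\exp(-c(KT)^\theta)$ along a subsequence, with $c>\Lambda^\tau$. Fix $\Lambda_1\in(\Lambda,c^\beta)$ and $\varepsilon>0$. Use the budget $b=\ln(kT)$ and $m=j_0b$, where $j_0\ge r+1$ is a constant. Then eventually $|E|\le e^m$. Choose $j_0$ so large that Lemma 2 gives $\mathbb Q(E,\mathsf H>2m)\le\varepsilon$.

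By (12) and (23), $L\le K^\theta\sum_ty_t^\tau$. By (13), outside cooled mass $\varepsilon+1/T$, every string in $E$ therefore satisfies

$$\mathsf H\le2m,\qquad \sum_ty_t^\tau\ge cT^\theta-\ln T. \tag{25}$$

Call a step *quiet* if $y_t\le A/T$, for a constant $A$ chosen next. Use $y_t^\tau=y_t\,y_t^{-\theta}$ and (23) on a path satisfying (25). Steps with $y_t>T^{-1/2}$ contribute at most $2mT^{\theta/2}=o(T^\theta)$ to the sum. Steps with $A/T<y_t\le T^{-1/2}$ contribute at most

$$\Big(\frac TA\Big)^\theta\frac{4m}{\ln T}=\big(4j_0A^{-\theta}+o(1)\big)T^\theta .$$

Choose $A$ with $4j_0A^{-\theta}<c-\Lambda_1^\tau$. The quiet steps then eventually contribute at least $\Lambda_1^\tau T^\theta$. Hölder's inequality gives

$$\sum_{t\ \rm quiet}y_t\ge\Lambda_1. \tag{26}$$

A *departure* is a non-top token at a quiet step. A string with more than $r$ departures has cooled mass at most $(A/T)^{r+1}$. Such strings carry mass at most $N(A/T)^{r+1}=o(1)$ within $E$.

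It remains to bound the chance of (26) with at most $r$ departures. Generate $Y$ using a unit-rate Poisson process on the half-line. At each quiet step, inspect the next unused interval of length $-\ln(1-y_t)$, and depart exactly when it contains a point. Make all other choices with independent randomness and the appropriate conditional laws. By the strong Markov property, the resulting string has law $\mathbb Q$.

For large $T$, each inspected interval has length between $y_t$ and $2A/T$. The chance that any of them holds two points is at most $T(2A/T)^2=o(1)$. Otherwise, (26) with at most $r$ departures implies that $[0,\Lambda_1]$ holds at most $r$ points. Collecting the bounds,

$$\alpha\le\mathbb Q(E)\le\varepsilon+\Pr(\mathrm{Poisson}(\Lambda_1)\le r)+o(1).$$

Since $\Lambda_1>\Lambda$, the Poisson probability is strictly below $\alpha$. A sufficiently small $\varepsilon$ gives a contradiction, which proves (11). □
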